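# Adaptive Fixed-Rank Matrix Recovery at the Degrees of Freedom: Noise Limits and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$r$ matrix in $\mathbb R^{m\times n}$ with a known $r_1$-dimensional subspace of its column space has $D=nr_1+d$ degrees of freedom (DoF), where $d=(r-r_1)(m+n-r)$. Without noise, $D$ designed measurements suffice to recover it. We determine how accurately it can be recovered from exactly $D$ adaptive linear measurements with total energy $D$ and Gaussian noise of variance $\sigma^2$. The ranks are fixed, $m$ and $n$ grow proportionally, and errors are measured in probability. We construct a scheme with squared error at most $(1+o(1))\sigma^2(nr_1+2d)^2/D$, provided that the nonzero singular values of the component outside the prior are at least $\sigma\sqrt n\log^2n$. When $m/n\to1$, we prove that no adaptive scheme has a smaller leading constant. For square matrices without a prior, the optimal error is thus asymptotically four times that of an oracle that knows the tangent space. We also show that, as $\sigma\to0$, the optimal squared error with $T$ adaptive stages has order $\sigma^2n^{1+1/(2^T-1)}$, uniformly in $T$.

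## 1 Introduction

Low-rank matrix recovery reconstructs a matrix from few linear measurements. In applications such as channel estimation, the measurements can be designed, but their number and total energy are limited. Part of the column space may also be known from earlier data. The observations take the form

$$y_k=\langle A_k,M\rangle+\sigma\xi_k,\qquad \xi_k\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1). \tag{1}$$

Anonymous (2026) showed that a rank-$r$ matrix with a known $r_1$-dimensional part of its column space has $D=nr+(m-r)(r-r_1)$ degrees of freedom. Their method, DORM, recovers a nondegenerate matrix from exactly $D$ noiseless measurements. Their noise guarantees require more than $D$ measurements, and their experiments show strong noise amplification at $D$.

Adaptive measurements are a natural remedy. Zhang et al. (2019) use an estimated column space to design a second batch of measurements. Kacham & Woodruff (2023) bound from below the number of batches needed for weak signals. Appendix A discusses related work.

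These results leave open a basic question: how small can the error be when the number of measurements equals the DoF? At this count, no measurement can be spent only on exploration. Each must determine a new parameter accurately, including those taken before much is known about the matrix. We quantify the resulting cost for fixed ranks and proportional dimensions.

Our contributions are the following.

- For asymptotically square matrices, we prove a lower bound with an explicit constant for every adaptive scheme that takes $D$ measurements. Each of the $d$ parameters outside the prior costs twice what it would cost an oracle, in the square root of the product of squared error and energy.
- We give a scheme that attains this constant with rank-one measurements, once the unknown component has singular values at least $\sigma\sqrt n\log^2n$. Its squared error is smaller by a factor of order $n$ than the worst-case error of any nonadaptive scheme with the same count and energy, including DORM.
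- We determine the optimal small-noise error of $T$-stage schemes, up to constants independent of $T$. Relative to the oracle, it is of order $n$, $n^{1/3}$ and $n^{1/7}$ for one, two and three stages.

## 2 Measurement schemes at the degrees of freedom

Throughout, $0\le r_1<r$ are fixed, $n\to\infty$, and $m/n\to\alpha\in(0,\infty)$. Put

$$q=r-r_1,\qquad d=q(m+n-r),\qquad D=nr_1+d,\qquad D_*=nr_1+2d .$$

Let $\mathcal M$ be the set of rank-$r$ matrices whose column space contains the known subspace. We choose coordinates in which the first $r_1$ coordinate vectors span that subspace. Then $M=\begin{bmatrix}R\\X\end{bmatrix}$, where $R\in\mathbb R^{r_1\times n}$ and $X\in\mathbb R^{(m-r_1)\times n}$ has rank $q$. We write $s_q(X)$ for its $q$-th singular value.

A *scheme* takes exactly $D$ measurements (1) and returns an estimate $\widehat M$. Each $A_k$ may depend measurably on $y_1,\dots,y_{k-1}$, on $\sigma$ and on a random seed. For every sequence of observations,

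$$\sum_{k=1}^D\|A_k\|_F^2\le D. \tag{2}$$

Any other energy budget reduces to (2) by rescaling $\sigma$. A scheme has *$T$ stages* if its measurements form $T$ consecutive batches, and the size and matrices of each batch use only observations from earlier batches. DORM fixes both of its operators in advance, so it has one stage in this sense.

An oracle that knows the tangent space of $\mathcal M$ at $M$ solves a linear regression with $D$ unknowns. Its design matrix $J$ has $\|J\|_F^2\le D$, so its least-squares risk is $\sigma^2\operatorname{tr}(J^TJ)^{-1}\ge\sigma^2D$. Orthonormal measurements give equality. We call $\sigma^2D$ the *oracle error*.

Let $E_T$ be the infimum of the numbers $\rho^2$ for which some $T$-stage scheme satisfies

$$\liminf_{\sigma\to0}\ \mathbb P\big(\|\widehat M-M\|_F^2\le\sigma^2\rho^2\big)\ge\tfrac12\qquad\text{for every }M\in\mathcal M .$$

Define $E_\infty$ in the same way, with no limit on the number of stages. Constants $c,C>0$ depend only on $r$ and $\alpha$.

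## 3 Error lower bounds under a column-subspace prior

Both lower bounds use the same random target. Let

$$w=(R,G,H)\in\mathbb R^{r_1\times n}\times\mathbb R^{(m-r)\times q}\times\mathbb R^{n\times q}\simeq\mathbb R^D$$

have law $\mathcal N(0,I/n)$, and set

$$M(w)=\begin{bmatrix}R\\ n^{-1/2}H^T\\ GH^T\end{bmatrix}. \tag{3}$$

This matrix belongs to $\mathcal M$ almost surely.

### 3.1 Fully adaptive measurements

**Theorem 3.1 (Adaptive lower bound).** *Suppose that $m/n\to1$, and fix $\delta\in(0,1)$. For the target (3),*

$$\lim_{n\to\infty}\ \limsup_{\sigma\to0}\ \sup_{\text{schemes}}\ \mathbb P\Big(\|\widehat M-M\|_F^2\le(1-\delta)\,\sigma^2\frac{D_*^2}{D}\Big)=0 .$$

The constant has a simple interpretation. When a fraction $x$ of one factor is known, a measurement of the other factor has signal amplitude $\sqrt x$. Optimal energy allocation then charges $x^{-1/2}$ per parameter, and $\int_0^1x^{-1/2}dx=2$. The proof shows that a scheme cannot reduce this cost by mixing the two factors, mixing rank components, or exploiting the nonlinearity of (3).

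### 3.2 Measurements in a limited number of stages

**Theorem 3.2 (Lower bound for $T$ stages).** *For all sufficiently large $n$ and all $T\ge1$, the target (3) satisfies*

$$\limsup_{\sigma\to0}\ \sup_{T\text{-stage schemes}}\ \mathbb P\Big(\|\widehat M-M\|_F^2\le c\,\sigma^2n^{1+1/(2^T-1)}\Big)\le\frac14 .$$

**Remark 3.1.** By Fatou's lemma, these theorems bound $E_\infty$ and $E_T$ from below. They also apply at each fixed noise level. For large $n$ and any $\sigma,\lambda>0$, no scheme of the relevant kind attains the displayed error with probability $1/2$ on all $M\in\mathcal M$ with $s_q(X)\ge\lambda$. Otherwise, rescaling that scheme to noise levels tending to zero would contradict the theorem.

## 4 Matrix recovery algorithms that attain the bounds

Both algorithms first replace $X$ by $O_1XO_2$, where $O_1,O_2$ are independent Haar orthogonal matrices. This is implemented by rotating the measurement matrices, and is undone at the end. To *measure a direction $F$ with energy $p$*, where $\|F\|_F=1$, means to use $A_k=\sqrt p\,F$ and divide the observation by $\sqrt p$.

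The algorithms estimate growing upper-left blocks of $X$. Given fractions $x_1<\dots<x_S=1$, the blocks have sizes

$$i_0=j_0=q,\qquad i_t=\lceil x_t(m-r_1)\rceil,\qquad j_t=\lceil x_tn\rceil .$$

We set $x_0=1/n$. The current block estimate $\widehat X$ has rank $q$ almost surely. We write $\widehat U$ and $\widehat V$ for orthonormal bases of its current column and row spaces.

### 4.1 Recovery with the optimal constant

Fix $\varepsilon\in(0,1/2)$. Let $x_t=(1+\varepsilon)^{t-S}$ for $1\le t\le S$, where $S$ is chosen so that $\log n\le nx_1<(1+\varepsilon)\log n$. Use the energies

$$p_t=\theta\Big(\frac1{\sqrt{x_{t-1}}}+\frac1{x_{t-1}\log^2n}\Big),\qquad p_0=p_1, \tag{4}$$

where $\theta$ makes the total energy equal to $D$.

> **Algorithm 1** Adaptive bordering
>
> 1. Measure each entry of $R$ with energy $\theta$, obtaining $\widehat R$.
> 2. Measure each entry of the leading $q\times q$ block of $X$ with energy $p_0$, obtaining $\widehat X$.
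> 3. For $t=1,\dots,S$, with energy $p_t$ per measurement:
>    - *Row step.* Measure $X_{i,1:j_{t-1}}\widehat V$ for $i_{t-1}<i\le i_t$. Collect the results in $Y$, and append the rows $Y\widehat V^T$ to $\widehat X$.
>    - *Column step.* Measure $\widehat U^TX_{1:i_t,j}$ for $j_{t-1}<j\le j_t$. Collect the results in $Y'$, and append the columns $\widehat UY'$ to $\widehat X$.
>
> **Output:** $\widehat M$, assembled from $\widehat R$ and $\widehat X$.

The algorithm takes $nr_1+q^2+q(m-r)+q(n-q)=D$ rank-one measurements in $O_\varepsilon(\log n)$ stages.

**Theorem 4.1 (Recovery by adaptive bordering).** *If $\sigma=0$, Algorithm 1 recovers each $M\in\mathcal M$ almost surely. If $\sigma>0$, then with probability $1-o(1)$, uniformly over $M\in\mathcal M$ with $s_q(X)\ge\sigma\sqrt n\log^2n$,*

$$\|\widehat M-M\|_F^2\le(1+C\varepsilon)\,\sigma^2\frac{D_*^2}{D}.$$

The required signal strength exceeds the Frobenius error itself by a factor of order $\log^2n$.

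### 4.2 Recovery in $T$ stages

To save stages, we perform the row and column steps of a level simultaneously. Both use the bases of the $i_{t-1}\times j_{t-1}$ estimate, so the column step measures $\widehat U^TX_{1:i_{t-1},j}$. The update is

$$\widehat X\leftarrow\begin{bmatrix}\widehat X&\widehat UY'\\ Y\widehat V^T&Y(\widehat U^T\widehat X\widehat V)^{-1}Y'\end{bmatrix}. \tag{5}$$

At level 1 we take $\widehat U=\widehat V=I_q$, so this level joins steps 1 and 2 in a single stage. If $T>\lceil\log_2\log n\rceil$, we first reduce $T$ to that value. With $S=T$ and $\kappa=n^{1/(2^T-1)}$, use

$$x_t=4^{t-T}\kappa^{1-2^{T-t}},\qquad p_0=\theta n,\qquad p_1=\frac\theta{x_1},\qquad p_t=\frac{\theta\,2^{t-T}}{x_t}\quad(t\ge2), \tag{6}$$

where $\theta$ again normalizes the total energy.

**Theorem 4.2 (Recovery in $T$ stages).** *For all sufficiently large $n$, all $T\ge1$ and every $M\in\mathcal M$, this scheme satisfies*

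$$\liminf_{\sigma\to0}\ \mathbb P\Big(\|\widehat M-M\|_F^2\le C\sigma^2n^{1+1/(2^T-1)}\Big)\ge\frac34 .$$

Combining the four theorems, and letting $\varepsilon$ tend to zero slowly, gives the following.

**Corollary 4.1.** *Uniformly in $T\ge1$, we have $E_T=\Theta\big(n^{1+1/(2^T-1)}\big)$. If $m/n\to1$, then*

$$\frac{E_\infty}{D}\longrightarrow\Big(\frac{r_1+4q}{r_1+2q}\Big)^2 .$$

**Remark 4.1.** The limit equals $4$ when $r_1=0$, and it decreases toward $1$ as $r_1/q$ grows. The small-noise error is within a constant factor of the oracle error if and only if $T\ge\log_2\log n-O(1)$.

## 5 Conclusion

At fixed rank, adaptivity reduces the noise amplification at the DoF from order $n$ to a constant for sufficiently strong signals. We determined the optimal constant for asymptotically square matrices and the optimal small-noise order for every number of stages. The results concern exact priors and exactly $D$ measurements. The optimal constant for other aspect ratios, growing rank, or additional measurements remains open.

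## References

Anonymous. Low-rank matrix recovery with partial subspace priors: Degrees of freedom and recovery guarantees. Under review at ICLR 2027, 2026.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

M. Brand. Fast low-rank modifications of the thin singular value decomposition. *Linear Algebra and its Applications*, 415, 2006.

E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4), 2011.

V. H. de la Peña, T. L. Lai, and Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68(11), 2022.

P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

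A. Krishnamurthy and A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619, 2014.

T. Lattimore and B. Hao. Bandit phase retrieval. In *Advances in Neural Information Processing Systems*, 2021.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2), 2016.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. Wagner and O. Zuk. Low-rank matrix recovery from row-and-column affine measurements. arXiv:1505.06292, 2015.

W. Zhang, T. Kim, G. Xiong, and S.-H. Leung. Leveraging subspace information for low-rank matrix reconstruction. *Signal Processing*, 2019. arXiv:1805.11946.

## A Related Work

The prior model and its DoF are due to Anonymous (2026). For nonadaptive operators with the restricted isometry property, Candès & Plan (2011) established minimax error rates. Under (2) and at fixed rank, those rates have order $\sigma^2n^2$, so the order for $T=1$ is the familiar one.

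The closest adaptive construction is the two-step method of Zhang et al. (2019), which also works under an energy budget. It reads some columns in full and measures the others along the estimated column space. Algorithm 1 repeats this operation on growing blocks, alternating between rows and columns. Its update resembles incremental singular value decomposition (Brand, 2006), and (5) is the usual reconstruction from row and column measurements (see Wagner & Zuk, 2015). Lattimore & Hao (2021) use a partial estimate to strengthen later measurements in bandit phase retrieval. Krishnamurthy & Singh (2014) study adaptive entry sampling.

Kacham & Woodruff (2023) show that $\Omega(\log(n^2/k)/\log\log n)$ rounds of $k$ measurements are needed near the detection threshold. Their obstruction comes from weak signal. Ours comes from the measurement count and persists for arbitrarily strong signals. We know of no earlier determination of the constant in Corollary 4.1, or of its rates for $T\ge2$.

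Several tools are borrowed. The doubly exponential grid in (6) is that of batched bandits (Perchet et al., 2016). Conditioning on an auxiliary Gaussian observation is standard in stochastic localization (El Alaoui & Montanari, 2022). Appendix B.3 uses the method of mixtures (de la Peña et al., 2009).

## B Proofs of Main Results

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. A scalar added to a matrix stands for that multiple of $I$. We use three standard facts.

- If $w$ is Gaussian with covariance at most $I/n$ and $f$ is 1-Lipschitz, then $\operatorname{Var}f\le1/n$. Each tail of $f-\mathbb Ef$ beyond $u$ has probability at most $e^{-nu^2/2}$ (Boucheron et al., 2013).
- The map $\Phi\mapsto\Phi^{-1/2}$ is operator convex on positive definite matrices (Bhatia, 1997, Chapter V).
- If $Z$ is an $\ell\times q$ standard Gaussian matrix and $0<u<1$, then $\|Z^TZ/\ell-I\|\le u$ except with probability $Ce^{-cu^2\ell}$ (Vershynin, 2018). We apply this to the leading rows of Haar frames $Z(Z^TZ)^{-1/2}$.

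### B.1 Preliminaries for the lower bounds

It suffices to prove bounds that are uniform over deterministic schemes, since we may condition on the seed. Let $A=A_y:\mathbb R^{m\times n}\to\mathbb R^D$ be the operator chosen along the observation sequence $y$. Let $\gamma$ be the density of $w$, and let $\varphi_\sigma$ be that of $\mathcal N(0,\sigma^2I_D)$. The joint density of $(w,y)$ is $\gamma(w)\varphi_\sigma(y-A_yM(w))$.

For $h=(h^R,h^G,h^H)$, we have $M(w+h)=M(w)+L_wh+B(h)$, where

$$L_wh=\begin{bmatrix}h^R\\ n^{-1/2}(h^H)^T\\ h^GH^T+G(h^H)^T\end{bmatrix},\qquad B(h)=\begin{bmatrix}0\\0\\h^G(h^H)^T\end{bmatrix}.$$

In particular,

$$|(L_w-L_{w'})h|\le|w-w'|\,|h|. \tag{7}$$

Write $J=A_yL_w$ and $W=L_w^TL_w$. Both are $D\times D$ matrices.

Put $\omega=(\log n)^{-1/4}$ and $\alpha_n=(m-r)/n$. The compact set

$$\mathcal G=\{w:\ \|G^TG-\alpha_nI\|\le\omega,\ \ \|H^TH-I\|\le\omega,\ \ |R|^2\le r_1+1\}$$

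has probability $1-o(1)$. For $w$ within distance $\omega$ of $\mathcal G$, expanding the square gives

$$|L_wh|^2=|h^R|^2+|h^G|^2+\alpha|h^H|^2+o(1)|h|^2+O\big(|h|\,|G^Th^G|\big). \tag{8}$$

Moreover, $|h^H|\le\sqrt n\,|L_wh|$ and $|h^G|\le C(|L_wh|+|h^H|)$. Thus, for $w\in\mathcal G$,

$$W\succeq c/n,\qquad h^TWh\ge(\min(1,\alpha)-o(1))|h|^2\quad\text{if }G^Th^G=0 . \tag{9}$$

The last condition defines a subspace of codimension $q^2$.

For $\rho\ge1$, let $\mathcal E$ be the set of pairs $(w,y)$ with

$$w\in\mathcal G,\qquad|y-A_yM(w)|\le\sigma D,\qquad|\widehat M(y)-M(w)|\le\sigma\rho .$$

The probability that $|\widehat M-M|\le\sigma\rho$ is at most $\mathbb P(\mathcal E)+o(1)$. Let $\bar f(y)$ be the density of $y$, and let $f(y)$ be the integral of the joint density over $\{w:(w,y)\in\mathcal E\}$.

**Lemma B.1 (Localization).** *Fix a large $n$, and fix $\rho\ge1$ and $\tau>0$. There is $\sigma_0>0$ such that, for all $\sigma<\sigma_0$, all schemes and all $(w,y)\in\mathcal E$,*

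$$f(y)\le2\gamma(w)\,e^{\tau\rho^2/2}\det(J^TJ+\tau W)^{-1/2}, \tag{10}$$

$$f(y)\le2\bar f(y)\exp\Big(\frac{\tau\rho^2}2-\frac\tau4\operatorname{tr}\big[W(J^TJ+\tau W)^{-1}\big]\Big). \tag{11}$$

*Proof.* Put $\xi=(y-AM(w))/\sigma$ and $v=(\widehat M(y)-M(w))/\sigma$, and define

$$\mathcal I(t)=\int\varphi_1(\xi-Jh)\,e^{-t|L_wh-v|^2/2}\,dh .$$

Substitute $w'=w+\sigma h$ in the integrals defining $f$ and $\bar f$. There are $D$ measurements and $D$ parameters, so the powers of $\sigma$ cancel. The integrand becomes

$$\gamma(w+\sigma h)\,\varphi_1(\xi-Jh-\sigma AB(h)).$$

The quadruple $(w,A,\xi,v)$ ranges over a compact set, so the estimates below are uniform as $\sigma\to0$.

The map (3) has a smooth left inverse near $M(\mathcal G)$. Hence $h$ is bounded in the integral for $f$, and there $|L_wh-v|\le\rho+o(1)$. This gives

$$f(y)\le(1+o(1))\gamma(w)e^{\tau\rho^2/2}\mathcal I(\tau).$$

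Restricting the integral for $\bar f$ to a sufficiently large fixed ball gives $\bar f(y)\ge\frac23\gamma(w)\mathcal I(\tau/2)$ for small $\sigma$.

Gaussian integration gives $\mathcal I(\tau)\le\det(J^TJ+\tau W)^{-1/2}$, which proves (10). Next, $-2(\log\mathcal I)'(t)$ is the mean of $|L_wh-v|^2$ under a Gaussian law with covariance $(J^TJ+tW)^{-1}$. For $t\le\tau$, this mean is at least $\operatorname{tr}[W(J^TJ+\tau W)^{-1}]$. Integrating over $[\tau/2,\tau]$ proves (11). □

### B.2 Proof of Theorem 3.1

*Proof.* Let $\rho^2=(1-\delta)D_*^2/D$. Fix a small $\varepsilon>0$, and set

$$\tau=\varepsilon^5,\qquad s=n^{-3/4},\qquad\tau_0=(1+\varepsilon)ns^2,\qquad\tau_1=\tau_0\log n .$$

Take $\sigma<\min(\sigma_0,n^{-2})$. Below, $o(\cdot)$ refers to $n\to\infty$ with $\varepsilon$ fixed, uniformly over schemes and such $\sigma$.

**Step 1: Transfer to a linear experiment.** Define a law $\mathbb Q$ as follows. Draw $w$ from $\gamma$, and put $z=w+\zeta$, where $\zeta\sim\mathcal N(0,I/(\varepsilon n))$ is independent and has density $\nu$. Run the same scheme on the observations

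$$y_k=\langle A_k,\,M(z)+L_z(w-z)\rangle+s\xi_k .$$

Let $\widetilde J=A_yL_z$, and define

$$\mathcal F=\big\{\operatorname{dist}(w,\mathcal G)\le\omega,\ |\widetilde J-A_yL_w|\le2\omega\sqrt D\big\},\qquad Z=\mathbf 1_{\mathcal F}\bigg(\frac{\det(\widetilde J\widetilde J^T+\tau_1)}{\det(\widetilde J\widetilde J^T+\tau)}\bigg)^{1/2}\le1 .$$

We claim that

$$\mathbb P(\mathcal E)\le e^{\tau\rho^2/2+o(n)}\,\mathbb E_{\mathbb Q}Z. \tag{12}$$

Fix $y$ with $f(y)>0$. Choose $w_0$ with $(w_0,y)\in\mathcal E$, and evaluate $J$ and $W$ at $w_0$. If $z=w_0+\zeta$ with $\zeta\sim\nu$, then (2) gives

$$\mathbb E|\widetilde J-J|^2\le\frac{2qD}{\varepsilon n},\qquad\mathbb E|AB(\zeta)|^2\le\frac{qD}{(\varepsilon n)^2}.$$

Hence there is a set $\mathcal Z$ of values of $z$, of probability at least $1/2$, on which $|\widetilde J-J|=O_\varepsilon(1)$ and $|AB(\zeta)|^2=O_\varepsilon(1/n)$.

Fix $z\in\mathcal Z$, and let $\psi(w)$ be the $\mathbb Q$-density of $(w,z,y)$. Since $M(z)+L_z(w_0-z)=M(w_0)-B(\zeta)$, the residual at $w_0$ has squared norm $O_\varepsilon(1/n)=o(ns^2)$. Therefore

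$$\psi(w_0)\ge e^{-o(n)}(2\pi s^2)^{-D/2}\gamma(w_0)\nu(z-w_0).$$

The function $-\log\psi$ is quadratic with Hessian $(\widetilde J^T\widetilde J+\tau_0)/s^2$. As $\tau_1\ge\tau_0$,

$$\psi(w_0+h)+\psi(w_0-h)\ge2\psi(w_0)\exp\big(-h^T(\widetilde J^T\widetilde J+\tau_1)h/(2s^2)\big).$$

A centered Gaussian vector with covariance $s^2(\widetilde J^T\widetilde J+\tau_1)^{-1}$ has mean squared norm at most $Ds^2/\tau_1=o(\omega^2)$. It follows that

$$\int_{|w-w_0|\le\omega}\psi(w)\,dw\ge e^{-o(n)}\gamma(w_0)\nu(z-w_0)\det(\widetilde J^T\widetilde J+\tau_1)^{-1/2}.$$

By (2) and (7), every triple $(w,z,y)$ in this integral belongs to $\mathcal F$. We also have

$$\det(\widetilde J^T\widetilde J+\tau)\le e^{o(n)}\det(J^TJ+\tau)\le e^{o(n)}\det(J^TJ+\tau W).$$

For the first inequality, the singular value vectors of $\widetilde J$ and $J$ differ by at most $|\widetilde J-J|$ in Euclidean norm, and $x\mapsto\log(x^2+\tau)$ is $\tau^{-1/2}$-Lipschitz. For the second, apply (9) and the minimax principle. All but $q^2$ eigenvalues of $J^TJ+\tau W$ relative to $J^TJ+\tau$ are at least $1-o(1)$, and the others are at least $c/n$.

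Together with (10), these estimates give $\iint Z\psi\,dw\,dz\ge e^{-\tau\rho^2/2-o(n)}f(y)$. Integrating over $y$ proves (12).

**Step 2: The posterior under $\mathbb Q$.** Let $a_k=L_z^TA_k$ be the $k$-th row of $\widetilde J$, written as a column. Starting from $C_0=I$, define

$$\pi_k=\tau_0+a_k^TC_{k-1}a_k,\qquad g_k=\frac{C_{k-1}a_k}{\sqrt{\pi_k}},\qquad C_k=C_{k-1}-g_kg_k^T .$$

Given $z,y_1,\dots,y_k$, the vector $w$ is Gaussian with some mean $\mu_k$ and covariance $C_k/((1+\varepsilon)n)$. Write $\mathbb E_k$ for this conditional expectation. Both $A_k$ and $g_k$ are determined at time $k-1$, and $\sum_kg_kg_k^T\preceq I$.

Let $\mathcal C$ be the event that, for every $k$,

$$\langle A_k,(L_w-L_{\mu_{k-1}})g_k\rangle\le\varepsilon^2|A_k|,\qquad\big(\mathbb E_{k-1}|L_wg_k|^2\big)^{1/2}\le|L_wg_k|+\varepsilon^2. \tag{13}$$

By (7) and Gaussian concentration, $\mathbb Q(\mathcal C^c)\le e^{-\varepsilon^4n/10}$ for large $n$.

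Define the $q\times q$ matrices

$$\Phi_k=\varepsilon+\frac1n\sum_{l\le k}(g_l^G)^Tg_l^G,\qquad\Psi_k=\varepsilon+\frac1n\sum_{l\le k}(g_l^H)^Tg_l^H .$$

They record how much of each factor has been learned. Since $\sum g_kg_k^T\preceq I$, they are bounded by $\Phi_*=(\alpha_n+\varepsilon)I$ and $\Psi_*=(1+\varepsilon)I$, respectively. Define $e_k>0$ by

$$e_k^2=|g_k^R|^2+\operatorname{tr}\big[g_k^G\Psi_{k-1}(g_k^G)^T\big]+\operatorname{tr}\big[g_k^H\Phi_{k-1}(g_k^H)^T\big]+\varepsilon(1-|g_k|^2).$$

This is a convex combination of $1$, $\varepsilon$ and the eigenvalues of $\Phi_{k-1}$ and $\Psi_{k-1}$. In particular, $e_k^2\ge\varepsilon$.

**Step 3: The strength of each measurement.** Work on $\mathcal C\cap\mathcal F$. Call $k$ *regular* if $|G^Tg_k^G|\le\varepsilon^2$. Since $\sum_k|G^Tg_k^G|^2\le q|G|^2\le C$, only $O_\varepsilon(1)$ indices are not regular.

Fix a regular $k$, and abbreviate $g=g_k$ and $\mu=\mu_{k-1}$. Let $G'$ and $H'$ be the corresponding blocks of $w-\mu$. The covariance formula gives

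$$\mathbb E_{k-1}H'^TH'=\frac{\Psi_*-\Psi_{k-1}}{1+\varepsilon}\succeq I-\Psi_{k-1},\qquad\mathbb E_{k-1}G'^TG'=\frac{\Phi_*-\Phi_{k-1}}{1+\varepsilon}\succeq(1-o(1))I-\Phi_{k-1}.$$

Furthermore,

$$\mathbb E_{k-1}|L_wg|^2=|L_\mu g|^2+\mathbb E_{k-1}\big|g^GH'^T+G'(g^H)^T\big|^2 .$$

The cross term in the last square has expectation at most $2q/n$ in absolute value, because $|G'^Tg^G|$ and $|H'^Tg^H|$ have conditional second moments at most $q/n$. By (8) and (13), the left side is at most $|g|^2+C\varepsilon^2$. Subtracting gives $|L_\mu g|^2\le e_k^2+C\varepsilon^2$. The first part of (13) now yields

$$\langle A_k,L_wg_k\rangle\le(1+C\varepsilon)\,e_k|A_k| .$$

The definitions imply $\sqrt{\pi_k}\le\langle a_k,g_k\rangle+\sqrt{\tau_0}$. Thus

$$\sqrt{\pi_k}\le(1+C\varepsilon)e_k|A_k|+|a_k-L_w^TA_k|+\sqrt{\tau_0}.$$

On $\mathcal F$, the last two terms have sums of squares $o(n)$. Using (2), $e_k^2\ge\varepsilon$ and $\tau\le\varepsilon^2$, we obtain

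$$\sum_{k\text{ regular}}\frac{\pi_k+\tau}{e_k^2}\le(1+C\varepsilon)D. \tag{14}$$

**Step 4: A potential function.** We show that

$$\sum_{k\text{ regular}}\frac1{e_k}\ge(1-C\sqrt\varepsilon)D_*. \tag{15}$$

Let

$$F(\Phi,\Psi)=3\operatorname{tr}\Phi^{1/2}+\operatorname{tr}(\Psi\Phi^{-1/2}).$$

Write $\chi(\Phi)=\Phi^{-1/2}$. Its derivative $\chi'(\Phi)$ is self-adjoint, and $\chi'(\Phi)[\Phi]=-\frac12\chi(\Phi)$. Operator convexity therefore gives

$$\nabla_\Psi F=\Phi^{-1/2},\qquad\nabla_\Phi F=\chi(\Phi)+\chi'(\Phi)[\Psi-\Phi]\preceq\Psi^{-1/2}. \tag{16}$$

Apply Jensen's inequality to the convex combination defining $e_k^2$. With $\Delta\Phi_k=\Phi_k-\Phi_{k-1}\succeq0$, and similarly for $\Psi$,

$$\frac1{e_k}\ge|g_k^R|^2+n\operatorname{tr}(\Psi_{k-1}^{-1/2}\Delta\Phi_k)+n\operatorname{tr}(\Phi_{k-1}^{-1/2}\Delta\Psi_k)+\frac{1-|g_k|^2}{\sqrt\varepsilon}.$$

The increments have norm at most $1/n$, and $F$ has bounded second derivatives on $\varepsilon I\preceq\Phi,\Psi\preceq3I$. Summing and using (16),

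$$\sum_k\frac1{e_k}\ge\sum_k|g_k^R|^2+n\big[F(\Phi_D,\Psi_D)-F(\varepsilon I,\varepsilon I)\big]+\frac{D-\sum_k|g_k|^2}{\sqrt\varepsilon}-O_\varepsilon(1).$$

The last numerator is a sum of three nonnegative terms:

$$D-\sum_k|g_k|^2=\Big(nr_1-\sum_k|g_k^R|^2\Big)+n\operatorname{tr}(\Phi_*-\Phi_D)+n\operatorname{tr}(\Psi_*-\Psi_D).$$

Both gradients in (16) are at most $\varepsilon^{-1/2}I$ on the segment from $(\Phi_D,\Psi_D)$ to $(\Phi_*,\Psi_*)$. Hence

$$\sum_k\frac1{e_k}\ge nr_1+n\big[F(\Phi_*,\Psi_*)-F(\varepsilon I,\varepsilon I)\big]-O_\varepsilon(1)\ge nr_1+4qn(1-\sqrt\varepsilon)-o(n).$$

Since $D_*=(r_1+4q+o(1))n$ and the other indices contribute $O_\varepsilon(1)$, this proves (15).

**Step 5: Conclusion.** By (14), (15) and the Cauchy–Schwarz inequality,

$$\sum_k\frac1{\pi_k+\tau}\ge(1-C\sqrt\varepsilon)\frac{D_*^2}D .$$

The numbers $\pi_k$ are the successive pivots of $\widetilde J\widetilde J^T+\tau_0$. The $k$-th pivot of a positive definite matrix is the minimum of its quadratic form over vectors $(v_1,\dots,v_{k-1},1,0,\dots,0)$. Adding $\tau-\tau_0$ therefore increases every pivot by at least that amount. Consequently,

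$$\log\frac{\det(\widetilde J\widetilde J^T+\tau)}{\det(\widetilde J\widetilde J^T+\tau_0)}\ge\sum_k\log\Big(1+\frac{\tau-\tau_0}{\pi_k}\Big)\ge(\tau-\tau_0)\sum_k\frac1{\pi_k+\tau}.$$

To replace $\tau_0$ by $\tau_1$, observe that uniformly in $x\ge0$,

$$\log\frac{x+\tau_1}{x+\tau_0}\le o(1)\Big(1+\log\frac{x+\tau}{x+\tau_0}\Big).$$

Indeed, the left side is $o(1)$ if $x\ge n^{-1/4}$. Otherwise it is at most $\log\log n$, while the logarithm on the right is at least $\log(\tau n^{1/4}/2)$. Applying this to each eigenvalue, we find that on $\mathcal C$,

$$Z\le\exp\Big(-\frac\tau2(1-C\sqrt\varepsilon)\frac{D_*^2}D+o(n)\Big).$$

Since $Z\le1$ everywhere and $\rho^2\le Cn$, (12) gives

$$\mathbb P(\mathcal E)\le\exp\Big(-\frac\tau2(\delta-C\sqrt\varepsilon)\frac{D_*^2}D+o(n)\Big)+\exp\Big(C\varepsilon^5n-\frac{\varepsilon^4n}{10}+o(n)\Big).$$

Both terms tend to zero if $\varepsilon$ is small enough in terms of $\delta$ and $r$. □

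### B.3 Proof of Theorem 3.2

*Proof.* Let $\rho\ge1$, $\tau=\rho^{-2}$ and $\sigma<\sigma_0$. Suppose that a deterministic $T$-stage scheme achieves $|\widehat M-M|\le\sigma\rho$ with probability greater than $1/4$. We bound $\rho$ from below.

**Step 1: Success requires good conditioning.** By (11), the part of $\mathcal E$ on which $\operatorname{tr}[W(J^TJ+\tau W)^{-1}]>20\rho^2$ has probability at most $2e^{-9/2}<1/20$. This trace equals $\sum_j(\lambda_j+\tau)^{-1}$, where $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $J^TJ$ relative to $W$.

By (9) and the minimax principle, the $(j+q^2)$-th smallest eigenvalue of $J^TJ$ is at least $c\lambda_j$. The $q^2$ smallest eigenvalues contribute at most $q^2\rho^2$ to $\operatorname{tr}(JJ^T+\tau)^{-1}$. Thus, for a constant $C_0$ and large $n$, the event

$$\mathcal H=\{\operatorname{tr}(JJ^T+\tau)^{-1}\le C_0\rho^2\}$$

has probability at least $1/10$.

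Let $J_t=[J_t^R,J_t^G,J_t^H]$ consist of the $K_t$ rows of $J$ from the first $t$ stages. Put $J_t^X=[J_t^G,J_t^H]$ and $N_t=J_tJ_t^T+\tau$, and define

$$\beta_t=K_t-\operatorname{tr}\big[(J_t^R)^TN_t^{-1}J_t^R\big]=\operatorname{tr}\big[(J_t^X)^TN_t^{-1}J_t^X\big]+\tau\operatorname{tr}N_t^{-1}.$$

We have $\beta_0=0$. Since $(J_T^R)^TN_T^{-1}J_T^R\preceq I_{nr_1}$, we also have $\beta_T\ge d$. On $\mathcal H$, eigenvalue interlacing gives $\operatorname{tr}N_t^{-1}\le C_0\rho^2$. As $|N_t^{-1}J_t^X|^2\le\operatorname{tr}N_t^{-1}$,

$$\beta_t\le\sqrt{C_0}\,\rho\,|J_t^X|+C_0\qquad\text{on }\mathcal H. \tag{17}$$

**Step 2: What the first $t$ stages reveal.** Condition on $H$ and on the noise vector $\xi$. Each observation is then an affine function of $(R,G)$. Its gradient is a row of $[J^R,J^G]$ and is determined by the earlier observations. Gram–Schmidt applied to these rows gives orthogonal vectors $u_k$, each of norm one or zero.

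Given the first $t$ stages, $(R,G)$ is Gaussian with covariance at most $I/n$. Its mean is $n^{-1/2}\sum_{k\le K_t}\eta_ku_k$, where each $\eta_k$ is standard normal given the past. Let $\overline G_t$ be the $G$-block of this mean. Let $\Sigma_t=\sum_{k\le K_t}u_k^G(u_k^G)^T\preceq I$, where the blocks are viewed as vectors.

The sum $\sum_{k\le K_t}u_ku_k^T$ is the projection onto the row space of $[J_t^R,J_t^G]$. Its trace is at most $K_t$. The trace of its $R$-block is at least $\operatorname{tr}[(J_t^R)^TN_t^{-1}J_t^R]$, since $N_t$ dominates the Gram matrix of those rows. Therefore $\operatorname{tr}\Sigma_t\le\beta_t$.

For every fixed vector $v$, the exponential martingale gives

$$\mathbb E\exp\big(\sqrt n\langle v,\overline G_t\rangle-v^T\Sigma_tv/2\big)=1 .$$

Average over $v\sim\mathcal N(0,I)$, and use $(I+\Sigma_t)^{-1}\succeq I/2$ and $\det(I+\Sigma_t)\le e^{\beta_t}$. This yields

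$$\mathbb E\exp\big((n|\overline G_t|^2-2\beta_t)/4\big)\le1 .$$

Set $b_t=1+\mathbb E[\beta_t\mathbf 1_{\mathcal H}]$. Since $\max(x,0)\le4e^{x/4}$,

$$n\,\mathbb E\big[|\overline G_t|^2\mathbf 1_{\mathcal H}\big]\le4b_t. \tag{18}$$

Conditioning instead on $G$ and $\xi$ gives the same bound for the conditional mean $\overline H_t$.

**Step 3: Recursion.** Let $A_k'$ consist of the last $m-r$ rows of $A_k$. The $k$-th row of $J^X$ has squared norm at most

$$|A_k'H|^2+2|A_k'^TG|^2+2|A_k|^2/n .$$

For $k\le K_t$, the matrix $A_k$ is determined by the first $t-1$ stages. Hence $|A_k'^T(G-\overline G_{t-1})|^2$ has conditional expectation at most $q|A_k|^2/n$. Also $|A_k'^T\overline G_{t-1}|\le|A_k|\,|\overline G_{t-1}|$. The same statements hold for $H$. By (2) and (18),

$$\mathbb E\big[|J_t^X|^2\mathbf 1_{\mathcal H}\big]\le Cb_{t-1}.$$

Now (17) gives $b_t\le C\rho\sqrt{b_{t-1}}$, with $b_0=1$. Thus

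$$d/10\le b_T\le(C\rho)^{2-2^{1-T}}.$$

Raising this to the power $2^T/(2^T-1)\le2$ gives $\rho^2\ge c'n^{1+1/(2^T-1)}$, with $c'$ independent of $T$. Any $c<c'$ proves the theorem. □

### B.4 Proof of Theorem 4.1

*Proof.* After the rotation, $X=U\Sigma V^T$ with Haar frames $U$ and $V$. Write $U_{\le i}$ for the first $i$ rows of $U$. The leading $q\times q$ block of $X$ is invertible almost surely. When $\sigma=0$, each new row or column therefore lies in the current row or column space, and recovery is exact by induction. Now let $\sigma>0$ and $\lambda=s_q(X)$.

**Step 1: Energy.** Level $t\ge2$ uses $\ell_t=(1+o(1))\varepsilon d\,x_{t-1}$ measurements. Summing a geometric series,

$$\sum_{t\ge2}\frac{\ell_t}{\sqrt{x_{t-1}}}\le\frac{(1+o(1))\,\varepsilon d}{\sqrt{1+\varepsilon}-1}\le(2+\varepsilon+o(1))\,d. \tag{19}$$

The initial block, level 1 and the second term of (4) use total energy $o(\theta n)$. Hence $1/\theta\le(1+\varepsilon+o(1))D_*/D\le C$.

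**Step 2: An exact error identity.** The unit measurement directions $F_k$ used on $X$ are orthonormal, because each step is supported outside the previous block. Let $N=\sum_k\sigma\xi_kF_k/\sqrt{p^{(k)}}$, where the sum runs over the measurements taken so far and $p^{(k)}$ is the energy of the $k$-th. Then $\widehat X$ equals $N$ plus the projection of $X$ onto the span of these directions.

This span contains every matrix $\widehat UZ\widehat V^T$ with $Z\in\mathbb R^{q\times q}$. The statement holds for the initial block. In a column step, put $\widetilde V=\operatorname{diag}(\widehat V_{\rm old},I)$. The span then contains all matrices $\widehat UZ'\widetilde V^T$, and $\operatorname{col}\widehat V_{\rm new}\subseteq\operatorname{col}\widetilde V$. Row steps are symmetric.

For the column step at level $t$, let $B_t$ be an orthonormal basis of the orthogonal complement of $\operatorname{col}\widehat V_{\rm new}$ in $\operatorname{col}\widetilde V$, padded with zeros. Call $|XB_t|^2$ the *residual* of this step. Since $\widehat XB_t=0$,

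$$\widehat U^TU_{\le i_t}\Sigma V^TB_t=-\widehat U^TNB_t .$$

Writing $N_{\rm new}$ for the noise added in this step, we obtain

$$|XB_t|^2\le\frac{|\widehat U^TN\widehat V_{\rm old}|^2+|N_{\rm new}|^2}{s_q(\widehat U^TU_{\le i_t})^2}. \tag{20}$$

The columns of $B_1,\dots,B_t$ form an orthonormal basis of the complement of $\operatorname{col}\widehat V_{\rm new}$ in $\mathbb R^{j_t}$. The largest principal angle therefore satisfies

$$\sin^2\angle(\widehat V_{\rm new},V_{\le j_t})\le\frac{\sum_{l\le t}|XB_l|^2}{\lambda^2s_q(V_{\le j_t})^2}. \tag{21}$$

The transposed definitions and bounds apply to row steps.

**Step 3: A good event.** There are $O_\varepsilon(\log n)$ steps. A step at level $t$ uses between $c_\varepsilon nx_t$ and $Cnx_t$ measurements, and $nx_t\ge\log n$. With probability $1-o(1)$, the following hold simultaneously.

1. Both $s_q(U_{\le i_t})^2$ and $s_q(V_{\le j_t})^2$ are at least $(1-\varepsilon)x_t$ for $t\ge1$, and at least $x_0/\log n$ for $t=0$.
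2. A step with $\ell$ measurements at level $t$ has $|N_{\rm new}|^2\le(1+\varepsilon)\sigma^2\ell/p_t$. The initial noise has squared norm at most $\sigma^2\log n/p_0$.
3. Before and after each step at level $t$, we have $|\overline U^TN\overline V|^2\le q^2\sigma^2\sqrt{\log n}/p_t$. Here $\overline U,\overline V$ are orthonormal bases of the true column and row spaces of the current block.

Items 1 and 2 follow from Gaussian concentration. The case $t=0$ also uses that the rescaled leading blocks of $U$ and $V$ converge in law to Gaussian matrices. For item 3, condition on the rotations and fix a unit direction $F$. The energies are nonincreasing, so $\langle F,N\rangle$ is a sum of conditionally Gaussian increments with total conditional variance at most $\sigma^2/p_t$. Its square exceeds $\sigma^2\sqrt{\log n}/p_t$ with probability at most $2e^{-\sqrt{\log n}/2}$. A union bound gives item 3.

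**Step 4: Induction.** On this event, we claim that all squared sines in (21), and in its row version, are at most $(\log n)^{-1/2}$. They vanish for the initial block. Suppose that the claim holds before a step with $\ell$ measurements at level $t$.

Item 2 gives $|N|^2\le C\sigma^2nx_t/p_t$. Comparing the estimated and true projections, and using item 3, we get for the block before the step

$$|\widehat U^TN\widehat V|^2\le\big(|\overline U^TN\overline V|+2(\log n)^{-1/4}|N|\big)^2=o(\sigma^2\ell/p_t). \tag{22}$$

By (20) and item 1, the residual of the step is at most

$$(1+C\varepsilon)\frac{\sigma^2\ell}{p_tx_{t-1}} \tag{23}$$

if $t\ge2$, and at most $\log n$ times this quantity if $t=1$. By (4), both are at most $C\sigma^2\ell\log^3n$. The residuals so far thus sum to at most $C\sigma^2nx_t\log^3n$. By (21), the new squared sine is at most $C\sigma^2n\log^3n/\lambda^2\le C/\log n$. This closes the induction.

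**Step 5: Final error.** With the final bases,

$$|\widehat X-X|^2\le|X(I-\widehat V\widehat V^T)|^2+|(I-\widehat U\widehat U^T)X|^2+|\widehat U^TN\widehat V|^2 .$$

The first two terms add up to the sum of all residuals. Level 1 contributes $O(\sigma^2\log^4n)$. By (4), (19) and (23), the other levels contribute at most $(1+C\varepsilon)2d\sigma^2/\theta$. The last term is $o(\sigma^2n)$, as in (22). Finally, $|\widehat R-R|^2\le(1+\varepsilon)nr_1\sigma^2/\theta$ with probability $1-o(1)$. The total is at most $(1+C\varepsilon)\sigma^2D_*/\theta$, and Step 1 completes the proof. □

### B.5 Proof of Theorem 4.2

*Proof.* At $T=\lceil\log_2\log n\rceil$ we have $\kappa=O(1)$, so it suffices to treat $T$ up to this value. Then $2^T\le2\log n$, and (6) gives

$$\theta\ge c,\qquad x_1\ge\frac1{\sqrt n\log^2n},\qquad\frac{x_t^2}{x_{t-1}}\le4^{t-T+1}\kappa. \tag{24}$$

Write $X=U\Sigma V^T$ as before. Put $\Gamma_t=U_{\le i_t}^TU_{\le i_t}$ and $\Gamma_t'=V_{\le j_t}^TV_{\le j_t}$. With probability at least $9/10$, the eigenvalues of $\Gamma_0$ and $\Gamma_0'$ lie in $[c/n,C/n]$, and both $\Gamma_t$ and $\Gamma_t'$ equal $x_t(I+O(n^{-1/5}))$ for all $t\ge1$. Condition on such rotations.

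**Step 1: Linearization.** Choose the bases smoothly, for example by Gram–Schmidt on the first $q$ columns or rows. For fixed $\xi$, the estimate $\widehat X$ is then a smooth function of $\sigma$ near zero. It has rank $q$, equals $X$ at $\sigma=0$, and reproduces every observation. Its derivative $\Delta$ at zero is therefore tangent to the rank-$q$ matrices. It satisfies $\langle A_k,\Delta\rangle=\xi_k$, where the $A_k$ are the matrices used on $X$ in the noiseless run.

Write $\Delta=PV^T+UQ^T$. Since $V_{\le q}$ is invertible, we may take $Q_{\le q}=0$. Define

$$\Theta_t=\Gamma_t^{-1}U_{\le i_t}^TP_{\le i_t},\qquad\Theta_t'=\Gamma_t'^{-1}V_{\le j_t}^TQ_{\le j_t}.$$

For a row $i$ and a column $j$ added at stage $t$, the measurement equations give

$$P_i=-U_i\Theta_{t-1}'^T+z_i,\qquad Q_j=-V_j\Theta_{t-1}^T+z_j'. \tag{25}$$

Here $P_i,Q_j,U_i,V_j$ denote rows. The vectors $z_i,z_j'$ are independent centered Gaussians with covariances $\Gamma_{t-1}'^{-1}/p_t$ and $\Gamma_{t-1}^{-1}/p_t$. By (24), their total second moment is at most

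$$C\sum_t\frac{nx_t}{x_{t-1}p_t}\le Cn\kappa\sum_t2^{t-T}\le Cn\kappa. \tag{26}$$

**Step 2: Propagated error.** Initially $\Theta_0'=0$, $\mathbb E|P_{\le q}|^2\le C$ and $\mathbb E|\Theta_0|^2\le Cn$. Put $S_t=\Gamma_t^{-1}\Gamma_{t-1}$. Then (25) gives

$$\Theta_t=S_t\Theta_{t-1}-(I-S_t)\Theta_{t-1}'^T+\Xi_t,\qquad\Xi_t=\Gamma_t^{-1}\sum_{i_{t-1}<i\le i_t}U_i^Tz_i .$$

A symmetric recursion holds for $\Theta_t'$, with noise term $\Xi_t'$. Both noise terms have second moment at most $C/(x_tx_{t-1}p_t)$. This is $O(n)$ for $t=1$ and $O(\sqrt n\log^3n)$ for $t\ge2$.

Each $S_t$ is within $O(n^{-1/5})$ of a scalar matrix between $0$ and $I$. Hence $\|S_t\|+\|I-S_t\|\le1+O(n^{-1/5})$, and the same holds in the symmetric recursion. Since $T=O(\log\log n)$, for large $n$ we obtain

$$\max_t\max(|\Theta_t|,|\Theta_t'|)\le2\Big(|\Theta_0|+\sum_t(|\Xi_t|+|\Xi_t'|)\Big).$$

By Minkowski's inequality, the right side has second moment $O(n)$.

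Combining this with (25), (26) and $|U|^2=|V|^2=q$ gives $\mathbb E|\Delta|^2\le Cn\kappa$. The block $R$ adds $nr_1/\theta=O(n)$ to the normalized mean squared error. By Markov's inequality, the limit of $|\widehat M-M|^2/\sigma^2$ as $\sigma\to0$ is less than $Cn\kappa$ with conditional probability at least $9/10$, after enlarging $C$. Fatou's lemma and $(9/10)^2>3/4$ complete the proof. □
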